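\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}

\newcommand{\cc}{\textsc{Correlation Clustering}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\lp}{\mathsf{lp}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\LP}{\mathsf{LP}}
\newcommand{\SA}{\mathrm{SA}}
\DeclareMathOperator*{\avg}{avg}

\title{Barriers for Correlation Clustering\\ with Correlated Rounding on Positive Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \cc, every pair of vertices is labeled $+$ or $-$, and we look for a partition that contradicts as few labels as possible. Cohen-Addad, Lee, and Newman~\cite{CLN22} obtained a $(1.994+\eps)$-approximation from the Sherali-Adams hierarchy. Their pivot algorithm correlates only $+$neighbors of the pivot, their proof uses local distributions only on triples and inside closed $+$neighborhoods, and they compare the cost of each iteration with the LP value it removes. The cluster LP has since been rounded within a factor of $4/3$~\cite{AK26}.

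We show that the method of~\cite{CLN22} cannot reach $4/3$, with any number of rounds and any global charging scheme. For the part of the hierarchy that it uses, a per-iteration analysis cannot give a ratio below $13/9$, however the clusters are chosen. For pivot rules that round $-$edges independently and keep $+$neighbors at distance zero, this bound rises to $3/2$, and a bound of $48/35$ holds even for the full hierarchy. Finally, the integrality gap of that part of the hierarchy exceeds $1.334$ at every level. This last bound makes no assumption on the rounding or its analysis.
\end{abstract}

\section{Introduction}

An instance of \cc~\cite{BBC04} is a complete graph whose edges are labeled $+$ or $-$. A partition of the vertices pays one unit for every $+$edge that it cuts and for every $-$edge that it does not cut. The standard LP relaxation has integrality gap at least $2$~\cite{CGW05}, and it was rounded within factors of $4$~\cite{CGW05}, $2.5$~\cite{ACN08} and $2.06$~\cite{CMSY15}. Chawla, Makarychev, Schramm, and Yaroslavtsev~\cite{CMSY15} also found a limit of their own method: no choice of rounding functions takes its analysis below $2.025$.

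Cohen-Addad, Lee, and Newman~\cite{CLN22} reached $1.994+\eps$ by combining correlated rounding of the Sherali-Adams hierarchy with a charging argument across triangles. Later algorithms added a second, cluster-based rounding and obtained $1.73+\eps$~\cite{CLLN23}, $1.485+\eps$~\cite{CCL24} and $1.3865+\eps$~\cite{GS26}. Recently, Azizeddin and Kipouridis~\cite{AK26} showed that the cluster LP of~\cite{CCL24} has integrality gap exactly $4/3$, and went slightly below $4/3$ with a semidefinite program.

The constants in~\cite{CLN22} leave much room, so one may ask whether better rounding functions and better charging would have led to $4/3$ as well. To make the question precise, we isolate three features of that work. Formal definitions are in Section~\ref{sec:prelim}.

First, its pivot rule is \emph{semi-correlated}. Each $-$neighbor of the pivot joins the cluster independently, with a probability determined by its distance. We allow the $+$neighbors to be selected in any way, provided that those at distance $0$ join. The authors of~\cite{CLN22} avoid correlating the $-$edges on purpose, since this would make their ratio unbounded on triangles with three $-$edges.

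Second, its proof uses local distributions only on triples and on sets made of a vertex and some of its $+$neighbors. We call this part of the $r$-round hierarchy the \emph{positive relaxation} $\SA_r^+$. Its strongest form, with no bound on the sizes of these sets, is $\SA_\infty^+$.

Third, it proves a \emph{per-iteration guarantee}: for every feasible solution, the expected cost of forming the next cluster is at most $\alpha$ times the expected LP value removed. Triangle-based analysis and global charging are both ways of proving such an inequality.

Our first result shows that the third feature, combined with either of the other two, keeps the ratio well above $4/3$.

\begin{theorem}\label{thm:iteration}
Suppose that a rule for forming a cluster has per-iteration guarantee $\alpha$.
\begin{enumerate}
\item[(i)] If the guarantee holds for all solutions of $\SA_\infty^+$, then $\alpha\ge 13/9>1.444$.
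\item[(ii)] If in addition the rule is semi-correlated, then $\alpha\ge 3/2$.
\item[(iii)] If the rule is semi-correlated and the guarantee is only required for averages of two integral clusterings, then still $\alpha\ge 48/35>1.371$.
\end{enumerate}
\end{theorem}

Part (iii) applies to every convex relaxation, including the full hierarchy. Our second result shows that the positive relaxation is an obstacle by itself.

\begin{theorem}\label{thm:gap}
The integrality gap of $\SA_\infty^+$, and hence of $\SA_r^+$ for every $r$, is greater than $1.334$.
\end{theorem}

With few rounds the gap is larger, and we can determine it on triangle-free graphs up to an additive term.

\begin{theorem}\label{thm:finite}
Let $r\ge4$ and let $k$ be the largest odd integer below $r$. The integrality gap of $\SA_r^+$ is at least $\frac{4k}{3k-1}$, even when the $+$edges form a complete bipartite graph. Conversely, if the $+$edges form a triangle-free graph on $n$ vertices, then every solution of value $\LP$ satisfies $\opt\le\frac{4k}{3k-1}(\LP+n)$.
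\end{theorem}

Within these limits, the method can be improved considerably. Together with Theorem~\ref{thm:iteration}, the next theorem places the best per-iteration guarantee of a semi-correlated rule on $\SA_\infty^+$ between $3/2$ and $7/4$.

\begin{theorem}\label{thm:upper}
Some semi-correlated rule has per-iteration guarantee $7/4$ on $\SA_\infty^+$.
\end{theorem}

Like the $2.025$ bound of~\cite{CMSY15}, Theorem~\ref{thm:iteration} limits a form of analysis. It does not bound the cost of the final clustering from below, and it does not cover analyses that share the cost with a cluster-based rounding. Theorem~\ref{thm:gap} has neither restriction, but its margin over $4/3$ is small. We do not determine the exact gap of $\SA_\infty^+$, and we claim no integrality gap for the full hierarchy.

The lower bounds for $\SA_\infty^+$ rest on two ideas.

\begin{itemize}
\item The $4/3$ example of~\cite{CCL24} is a line graph, in which every vertex belongs to two candidate clusters with weight $1/2$ each. We replace each vertex by a class of vertices joined by \emph{$-$edges}. Such a $-$edge lies in both candidate clusters and ought to cost $1$. No local distribution of the positive relaxation detects this, so the relaxation pays only $1/2$. See Section~\ref{sec:construction}.

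\item The saving is significant only if the classes are large compared with the clusters, and then integral solutions also gain from choosing their clusters carefully. To obtain an integrality gap, we arrange the large classes in pentagons, which limits that choice, and we connect the pentagons by an expander. See Section~\ref{sec:opt}.
\end{itemize}

\subsection{Further Related Work}

Correlated rounding comes from the literature on constraint satisfaction~\cite{BRS11,GS11,RT12}. The LP-based pivot rules of~\cite{ACN08,CMSY15,CLN22,CCL24,GS26} are all semi-correlated. The rule of~\cite{AK26} is not: it includes a $-$neighbor whenever that vertex belongs to the sampled set.

Cao et al.~\cite{CCL24} observed that a triangle-by-triangle analysis of their combined algorithm stops at $3/2$, and then passed that value by charging. Our bounds come from whole instances, so charging between triangles cannot circumvent them. The same paper shows that a ratio below $24/23$ is NP-hard to achieve under randomized reductions. For the combinatorial pivot algorithm, no choice of pivots gives a ratio below $3$~\cite{FKKT25}. Our proof of Theorem~\ref{thm:upper} uses a simple case of the covariance constraints of~\cite{CCL24}, in the form of the variance charging of~\cite{GS26}.

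\section{Preliminaries}\label{sec:prelim}

An instance has a vertex set $V$ of size $n$ and a partition $E^+\cup E^-$ of the pairs. We write $N^+(p)$ and $N^-(p)$ for the $+$neighbors and $-$neighbors of $p$, and $N^+[p]=N^+(p)\cup\{p\}$. The minimum cost of a clustering is $\opt$. We write $t_+=\max(t,0)$.

\subsection{The Positive Relaxation}

Let $r\ge4$. Call a set \emph{admissible} if it has at most three vertices, or if it is contained in $\{p\}\cup T$ for some $p\in V$ and some $T\subseteq N^+(p)$ with $|T|\le r-1$. A solution of $\SA_r^+$ gives a probability distribution $\mu_S$ on the partitions of each admissible set $S$. These must be consistent: if $T\subseteq S$, then restricting a sample of $\mu_S$ to $T$ gives a sample of $\mu_T$. For $\SA_\infty^+$ we drop the bound on $|T|$. The full $r$-round relaxation of~\cite{CLN22} is obtained by declaring all sets of size at most $r$ admissible.

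Let $y_{uv}$ and $y_{uvw}$ be the probabilities that the listed vertices lie in one part, and let $x_{uv}=1-y_{uv}$ be the \emph{distance}. The LP value of a pair is $x_{uv}$ for a $+$edge and $y_{uv}$ for a $-$edge. The sum of these values is $\LP$. A solution stays feasible when vertices are deleted, and a solution of $\SA_\infty^+$ gives a solution of every $\SA_r^+$ with the same distances.

The proof in~\cite{CLN22} uses only admissible sets. Its sampler reads distributions on the pivot and some of its $+$neighbors. Its triangle bounds read triples. Its charging argument reads a vertex together with three of its $+$neighbors. This motivates the definition, but none of our proofs depends on it.

\subsection{Pivot Rules}

For a nonempty set $S\subseteq V$, let $\cost(S)$ be the number of $+$edges with exactly one endpoint in $S$ plus the number of $-$edges inside $S$. Let $\lp(S)$ be the total LP value of the pairs that meet $S$.

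A \emph{rule} takes an instance and a solution and returns a random nonempty set $S$. It has \emph{per-iteration guarantee} $\alpha$ on a class of solutions if
\begin{equation}\label{eq:guarantee}
\E[\cost(S)]\le\alpha\cdot\E[\lp(S)]
\end{equation}
for every instance and every solution in the class. For a class closed under deleting vertices, removing $S$ and repeating gives a clustering of expected cost at most $\alpha\cdot\LP$.

A rule is \emph{semi-correlated} if, for some fixed function $f:[0,1]\to[0,1]$, it has the following form.
\begin{enumerate}
\item Choose a pivot $p$ in any way and put it in $S$.
\item Put each $v\in N^-(p)$ in $S$ independently with probability $f(x_{pv})$.
\item Add any subset of $N^+(p)$ that contains every $v\in N^+(p)$ with $x_{pv}=0$.
\end{enumerate}
The last step may depend on the whole instance, on the whole solution and on the outcome of the second step. We place no limit on running time.

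\section{Construction}\label{sec:construction}

Let $H$ be a simple triangle-free graph. We call its vertices \emph{sites}. Given a positive integer $s_e$ for each edge $e$ of $H$, we define an instance $G(H,s)$ as follows. For each $e$ there is a \emph{class} $V_e$ of $s_e$ vertices. Two vertices are joined by a $+$edge if their classes correspond to distinct edges of $H$ with a common site. All other pairs, including the pairs inside a class, are $-$edges.

For a site $i$, let $U_i$ be the union of the classes $V_e$ with $i\in e$. Call a pair \emph{close} if it lies in some $U_i$. The close pairs are the $+$edges and the pairs inside a class.

\begin{lemma}\label{lem:feasible}
The instance $G(H,s)$ has a solution of $\SA_\infty^+$ with $y_{uv}=1/2$ for close pairs and $y_{uv}=0$ for all other pairs.
\end{lemma}

\begin{proof}
A \emph{core} of a set $S$ is a set of size at least two that is inclusion-maximal among the sets $S\cap U_i$. We will see that an admissible set has at most two cores. Define $\mu_S$ so that each core is, with probability $1/2$, the only part that is not a singleton. With the remaining probability, all parts are singletons.

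Suppose that $S\subseteq N^+[p]$ and $p\in V_{ij}$. For a site $k\notin\{i,j\}$, every vertex of $S\cap U_k$ lies in $V_{ik}$ or $V_{jk}$. At most one of these classes exists, so $S\cap U_k$ is contained in $U_i$ or in $U_j$. Moreover, $S\cap U_i\cap U_j\subseteq\{p\}$, because the other vertices of $V_{ij}$ are $-$neighbors of $p$. Hence the cores are exactly those of $S\cap U_i$ and $S\cap U_j$ that have at least two vertices, and they are distinct. So $\mu_S$ can be sampled by choosing $\omega\in\{i,j\}$ uniformly, making $S\cap U_\omega$ one part, and leaving the other vertices as singletons. This description commutes with restriction to subsets of $S$.

Now suppose that $|S|\le3$. If $S$ had three cores, they would be its three pairs, lying at three distinct sites. The classes of the three vertices would then form a triangle in $H$. So there are at most two cores. A close pair in $S$ lies in exactly one core, and any other pair lies in none. Thus $\mu_S$ restricts to the stated distribution on each pair.
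\end{proof}

We always equip $G(H,s)$ with this solution. To see what it exploits, take $u,u'\in V_{ij}$, $p\in U_i\setminus V_{ij}$ and $p'\in U_j\setminus V_{ij}$. Then $y_{puu'}=y_{p'uu'}=1/2$ and $y_{pp'}=0$. A consistent distribution on these four vertices would force $y_{uu'}=1$. But they do not form an admissible set, and the $-$edge $uu'$ pays only $1/2$.

For $S\subseteq V$, let $X_e=|S\cap V_e|$, and let $d_e$ be the number of $+$neighbors of a vertex of $V_e$. Put
\[
A=\sum_{|e\cap e'|=1}X_eX_{e'},\qquad
B=\sum_{e\cap e'=\emptyset}X_eX_{e'},\qquad
Q=\sum_eX_e^2,
\]
where the first two sums are over unordered pairs. Inside $S$ there are $A$ $+$edges, $(Q-|S|)/2$ pairs within a class, and $B$ other $-$edges. Also, $2\lp(S)$ is the number of close pairs that meet $S$. Therefore
\begin{align}
\cost(S)&=\sum_ed_eX_e-2A+B+\frac{Q-|S|}{2},\label{eq:cost}\\
2\lp(S)&=\sum_e(d_e+s_e)X_e-A-\frac{Q+|S|}{2}.\label{eq:lp}
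\end{align}
Counting only the $+$edges that meet $S$, we also get
\begin{equation}\label{eq:lplower}
\lp(S)\ge\tfrac14\,|S|\min_e d_e.
\end{equation}

\section{Analysis}

In this section we specify the instances, state the bounds that they satisfy, and derive Theorems~\ref{thm:iteration} and~\ref{thm:gap}.

\subsection{Instances for One Iteration}

Let $m$ be a large multiple of $5$. We identify the edges of $K_{3,3}$ with the cells of a $3\times3$ grid, so that two cells share a site when they share a row or a column.

\begin{itemize}
\item The \emph{weighted grid} is $G(K_{3,3},s)$ with $s_e=3m$ on the three diagonal cells and $s_e=10m$ on the other six.
\item The \emph{uniform grid} is $G(K_{3,3},s)$ with $s_e=m$ on all cells.
\item The \emph{two cliques} instance has two $+$cliques of size $m$, with only $-$edges between them. Its solution is the average of the clustering into these cliques and the clustering with a single cluster.
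\item The \emph{four cliques} instance has $+$cliques $W_0,\dots,W_3$ of size $m$, indexed modulo $4$. The $+$edges between $W_i$ and $W_{i+1}$ form a $(4m/5)$-regular bipartite graph, and all remaining pairs are $-$edges. Its solution is the average of the clusterings $\{W_0\cup W_1,\,W_2\cup W_3\}$ and $\{W_1\cup W_2,\,W_3\cup W_0\}$.
\end{itemize}

The next two lemmas are proved in Section~\ref{sec:ratios}.

\begin{lemma}\label{lem:weighted}
In the weighted grid, every nonempty set $S$ has $\cost(S)/\lp(S)\ge13/9-O(1/m)$.
\end{lemma}

\begin{lemma}\label{lem:semi}
Consider a semi-correlated rule with $f(1)=0$, and let $q=f(1/2)$. As $m\to\infty$, the ratio $\E[\cost(S)]/\E[\lp(S)]$ has the following lower bounds.
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Instance & Condition & Lower bound\\ \hline
uniform grid & $q\le1/2$ & $3/2-o(1)$\\ \hline
two cliques & $q\ge1/2$ & $3/2-o(1)$\\ \hline
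four cliques & none & $48/35-o(1)$\\ \hline
\end{tabular}
\end{center}
\end{lemma}

\subsection{An Instance for the Integrality Gap}

Alon~\cite{Alon94} constructed, for infinitely many $\nu$, a triangle-free $D$-regular graph $L$ on $\nu$ vertices with $D=\Theta(\nu^{2/3})$, all of whose nontrivial eigenvalues have absolute value at most $\lambda=O(\nu^{1/3})$. We only use that $D\to\infty$ and $\lambda=o(D)$.

Let $H$ be the Cartesian product of the $5$-cycle with $L$. It consists of five copies of $L$, together with a pentagon through the five copies of each vertex. It is triangle-free because both factors are. Give each pentagon edge a \emph{heavy} class of $h=8D$ vertices, and give every other edge a single \emph{light} vertex. We call the result the \emph{pentagon instance}.

Let $\tau=D/h=1/8$. Each of the $5\nu$ sites carries $h^2+2hD+\binom D2$ $+$edges, and there are $5\nu$ heavy classes. Hence
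\begin{equation}\label{eq:values}
\frac{|E^+|}{5\nu h^2}=1+2\tau+\frac{\tau^2}{2}-o(1),\qquad
\frac{\LP}{5\nu h^2}\le\frac12\Big(1+2\tau+\frac{\tau^2}{2}+\frac12\Big)=\frac{225}{256}.
\end{equation}
The following lemma is proved in Section~\ref{sec:opt}.

\begin{lemma}\label{lem:opt}
In the pentagon instance, $\displaystyle\frac{\opt}{5\nu h^2}\ge\frac{217}{192}+\frac{9}{212}-o(1)$.
\end{lemma}

\subsection{Completing the Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:iteration}]
Part (i) follows from Lemmas~\ref{lem:feasible} and~\ref{lem:weighted} by letting $m\to\infty$.

For the other parts, first consider a single $-$edge at distance $1$. This solution is integral and has value $0$, so~\eqref{eq:guarantee} forces $f(1)=0$. An average of clusterings is a solution of $\SA_\infty^+$, so the first two rows of Lemma~\ref{lem:semi} give (ii). The third row gives (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
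By Lemma~\ref{lem:feasible}, Lemma~\ref{lem:opt} and~\eqref{eq:values}, the gap is at least
\[
\frac{256}{225}\Big(\frac{217}{192}+\frac{9}{212}\Big)>1.3342.\qedhere
\]
\end{proof}

\section{Bounds for $\cost(\cdot)/\lp(\cdot)$}\label{sec:ratios}

We prove Lemma~\ref{lem:weighted} first, and then the three rows of Lemma~\ref{lem:semi}.

\subsection{The Weighted Grid}

By~\eqref{eq:cost} and~\eqref{eq:lp},
\begin{equation}\label{eq:weighted}
36\cost(S)-52\lp(S)+5|S|=2\sum_e(5d_e-13s_e)X_e-46A+36B+31Q.
\end{equation}
By~\eqref{eq:lplower} we have $|S|=O(\lp(S)/m)$. So it suffices to show that the right-hand side is nonnegative.

With indices modulo $3$, write
\[
w_i=X_{i,i},\qquad a_i=X_{i+1,i+2},\qquad b_i=X_{i+2,i+1},\qquad g_i=a_i+b_i,
\]
and let $\bar w,\bar a,\bar b,\bar g$ be the sums over $i$. The cells of $a_i$ and $b_j$ share a site exactly when $i\ne j$. The same holds for $w_i$ and $a_j$, and for $w_i$ and $b_j$. No other two cells share a site. Thus
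\begin{align*}
A&=\bar a\bar b+\bar w\bar g-\sum_i(a_ib_i+w_ig_i),\\
B&=\sum_{i<j}(a_ia_j+b_ib_j+w_iw_j)+\sum_i(a_ib_i+w_ig_i).
\end{align*}
An off-diagonal cell has $d_e=26m$, so $5d_e-13s_e=0$. A diagonal cell has $d_e=40m$ and $X_e\le3m$, so $2(5d_e-13s_e)=322m\ge107X_e$. Hence the right-hand side of~\eqref{eq:weighted} is at least
\[
\Phi:=31\sum_i(a_i^2+b_i^2)+138\sum_iw_i^2-46A+36B.
\]
Let $\psi(g,w)=13g^2+82gw+133w^2$. Substituting $A$ and $B$ gives the identity
\[
\Phi=\sum_i\psi(g_i,w_i)-\frac52\bar g^2-46\bar g\bar w+5\bar w^2
+\frac{41}{2}(\bar a-\bar b)^2+56\sum_ia_ib_i+26\sum_{i<j}w_iw_j.
\]
The last three terms are nonnegative. The form $\psi$ is convex, since $41^2=1681<1729=13\cdot133$. So $\sum_i\psi(g_i,w_i)\ge\psi(\bar g,\bar w)/3$, and
\[
6\Phi\ge11\bar g^2-112\bar g\bar w+296\bar w^2.
\]
This is nonnegative because $56^2=3136<3256=11\cdot296$. \qed

\subsection{The Uniform Grid}

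Here $d_e=4m$, and~\eqref{eq:cost} and~\eqref{eq:lp} give
\begin{equation}\label{eq:uniform}
4\cost(S)-6\lp(S)+\tfrac12|S|=m|S|-5A+4B+\tfrac72Q.
\end{equation}
Since $f(1)=0$, the set $S$ lies in the row and the column of the pivot's cell. Suppose that it contains $zm$ vertices of the pivot's class, $Rm$ vertices of the other two classes in that row, and $Cm$ vertices of the other two classes in that column. Then $B=RCm^2$. Apply the inequality $\frac72(a^2+b^2)-5ab\ge\frac12(a+b)^2$ to the two classes in the row and to the two in the column. The right-hand side of~\eqref{eq:uniform}, divided by $m^2$, is then at least
\begin{align*}
&z+\tfrac72z^2+(1-5z)(R+C)+\tfrac12(R^2+C^2)+4RC\\
&\qquad\ge z+\tfrac72z^2+(1-5z)(R+C)+\tfrac12(R+C)^2\\
&\qquad\ge z+\tfrac72z^2-\tfrac12(5z-1)_+^2.
\end{align*}
The last expression is nonnegative for $z\le1/5$. For $1/5\le z\le5/9$ it equals $\frac12-(3z-1)^2$, which is positive.

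The other vertices of the pivot's class are $-$neighbors at distance $1/2$. They join independently with probability $q\le1/2$, so $\Pr[z>5/9]=e^{-\Omega(m)}$. Since $\lp(S)=O(m^2)$, we obtain
\[
\E[4\cost(S)-6\lp(S)]\ge-\tfrac12\E|S|-o(1).
\]
By~\eqref{eq:lplower} we have $\lp(S)\ge m|S|\ge m$, and the first row follows. \qed

\subsection{Two Cliques}

The set $S$ contains the whole clique of the pivot, whose vertices are at distance $0$. It also contains $J$ vertices of the other clique, where $J$ is binomial with parameters $m$ and $q$. So $\lp(S)=m^2/2$ and $\cost(S)=mJ+J(m-J)$. The ratio of expectations is
\[
2(2q-q^2)-\frac{2q(1-q)}{m},
\]
which is at least $3/2-1/(2m)$ when $q\ge1/2$. \qed

\subsection{Four Cliques}

We may assume that the pivot lies in $W_0$. Then $W_0\subseteq S$ and $S\cap W_2=\emptyset$. Write $|S\cap W_1|=am$ and $|S\cap W_3|=bm$. In units of $m^2$, the pairs between $W_0$ and $W_1$ cost $\frac45(1-a)+\frac15a$. The pairs inside $W_1$ cost $a(1-a)$, and the pairs between $W_1$ and $W_2$ cost $\frac45a$. The clique $W_3$ is symmetric, and the pairs between $W_1$ and $W_3$ cost $ab$. Therefore
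\[
\frac{\cost(S)}{m^2}=\frac85+\frac65(a+b)-a^2-b^2+ab,\qquad
\frac{\lp(S)}{m^2}=1+\frac{a+b}{2}.
\]
So $\cost(S)-\frac{48}{35}\lp(S)=m^2\Psi(a,b)$, where
\[
\Psi(a,b)=\frac{8}{35}+\frac{18}{35}(a+b)-a^2-b^2+ab.
\]
Let $u=q/5\le1/5$. The pivot has $m/5$ $-$neighbors and $4m/5$ $+$neighbors in each of $W_1$ and $W_3$. However the $+$neighbors are selected, the point $(a,b)$ is therefore within expected distance $O(m^{-1/2})$ of the square $[u,u+\frac45]^2$.

The function $\Psi$ is concave in each variable, so its minimum on this square is attained at a corner. It is symmetric, and
\[
\Psi(z,z)=\frac{8}{35}+\frac{36}{35}z-z^2>0\quad(0\le z\le1),\qquad
\Psi\Big(u,u+\frac45\Big)=u\Big(\frac{8}{35}-u\Big)\ge0.
\]
As $\Psi$ is Lipschitz on $[0,1]^2$, we get $\E[\Psi(a,b)]\ge-O(m^{-1/2})$. The third row follows because $\lp(S)\ge m^2$. \qed

\section{Bounds for $\opt$}\label{sec:opt}

This section proves Lemma~\ref{lem:opt}. The \emph{gain} of a cluster is the number of $+$edges inside it minus the number of $-$edges inside it. The cost of a clustering is $|E^+|$ minus its total gain, so we bound the total gain from above.

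\subsection{Reducing to One Cluster per Site}

\begin{claim}\label{claim:split}
Every instance $G(H,s)$ has an optimal clustering in which each cluster is contained in some $U_i$.
\end{claim}

\begin{proof}
Take an optimal clustering with as many clusters as possible, and suppose that a cluster $C$ lies in no $U_i$. Then $|C|\ge2$, and by optimality $C$ contains a $+$edge. So there is a site $i$ such that $C\cap U_i$ meets at least two classes. Start with $T=C\cap U_i$. If some class holds more than half of $T$, discard vertices of that class until it holds exactly half. The resulting set $T$ is a nonempty proper subset of $C$, and no class holds more than half of it.

A discarded vertex has $+$edges to exactly half of $T$. A vertex outside $U_i$ has $+$edges to at most one class in $U_i$, because $H$ is triangle-free. So at most half of the pairs between $T$ and $C\setminus T$ are $+$edges. Splitting $C$ into these two sets does not increase the cost, a contradiction.
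\end{proof}

Fix such a clustering of the pentagon instance, and assign each cluster $C$ to one site $i$ with $C\subseteq U_i$. Suppose that $C$ has $ah$ and $bh$ vertices in the two heavy classes at $i$, and $\ell h$ light vertices. Its gain is
\[
abh^2+\ell(a+b)h^2+\binom{\ell h}{2}-\binom{ah}{2}-\binom{bh}{2}\le h^2g(a,b,\ell)+\frac{|C|}{2},
\]
where
\[
g(a,b,\ell)=\ell(a+b)+\frac{\ell^2}{2}-\frac{(a-b)^2}{2}.
\]
If $|a-b|>\ell$, then lowering the larger of $a$ and $b$ until $|a-b|=\ell$ increases $g$. For two nonnegative triples with $|a-b|\le\ell$ and $|a'-b'|\le\ell'$, we have
\begin{align*}
&g(a+a',b+b',\ell+\ell')-g(a,b,\ell)-g(a',b',\ell')\\
&\qquad=\ell(a'+b')+\ell'(a+b)+\ell\ell'-(a-b)(a'-b')\ge0.
\end{align*}
We adjust the triple of each cluster in this way, and then add up the triples at each site $i$ to obtain $(a_i,b_i,\ell_i)$. Since $n=O(\nu h)$,
\begin{equation}\label{eq:gain}
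\frac{\text{total gain}}{5\nu h^2}\le\avg_i\,g(a_i,b_i,\ell_i)+o(1),
\end{equation}
where the average is over all sites.

\subsection{Light Vertices}

The number $\ell_ih$ counts the light vertices in the clusters assigned to $i$. In particular, $0\le\ell_i\le\tau$.

\begin{claim}\label{claim:light}
Uniformly for $\theta\in[0,\tau]$, we have $\avg_i(\ell_i-\theta)_+\le\frac{(\tau-\theta)^2}{2\tau}+o(1)$. Moreover, $\avg_i\ell_i^2/2\le\tau^2/6+o(1)$.
\end{claim}

\begin{proof}
We treat each copy of $L$ separately. Let $T$ be the set of its sites with $\ell_i>\theta$, and let $t=|T|/\nu$. By the eigenvalue bound, $T$ spans at least $(Dt^2-\lambda t)\nu/2$ edges of $L$. So at most $\nu(Dt-Dt^2/2+\lambda/2)$ edges of $L$ meet $T$. Each light vertex is counted at just one of its two sites, and hence
\[
\frac1\nu\sum_{i\in T}(\ell_i-\theta)\le(\tau-\theta)t-\frac{\tau t^2}{2}+\frac{\lambda}{2h}
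\le\frac{(\tau-\theta)^2}{2\tau}+o(1).
\]
The second statement follows by integration, since $\ell_i^2/2=\int_0^\tau(\ell_i-\theta)_+\,d\theta$.
\end{proof}

\subsection{Heavy Vertices}

Put $m_i=a_i+b_i\in[0,2]$ and $u_i=a_i-b_i$. The next claim is where we use that the cycles have length five.

\begin{claim}\label{claim:heavy}
For every $\beta\ge0$, we have $\avg_i\big(2\beta m_i+\beta(m_i-1)_+-u_i^2/2\big)\le2\beta+\beta^2$.
\end{claim}

\begin{proof}
We treat each pentagon separately. Index its sites modulo $5$, so that $a_i$ and $b_{i+1}$ refer to the same heavy class. With $\delta_i=m_i-1$, the constraint $a_i+b_{i+1}\le1$ becomes
\[
\delta_i+\delta_{i+1}\le u_{i+1}-u_i.
\]
Let $P=\{i:\delta_i>0\}$. Set $w_i=3$ for $i\in P$ and $w_i=2$ otherwise, and define
\[
\pi_i=\tfrac12(w_i+w_{i+1}+w_{i+3}-w_{i+2}-w_{i+4}).
\]
Then $\pi_i\ge0$ and $\pi_{i-1}+\pi_i=w_i$. Consequently
\[
\sum_iw_i\delta_i=\sum_i\pi_i(\delta_i+\delta_{i+1})\le\sum_ic_iu_i,
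\]
where $c_i=\pi_{i-1}-\pi_i=w_{i+2}+w_{i+4}-w_{i+1}-w_{i+3}$.

Replacing $P$ by its complement negates $c$. Up to complement and rotation, $P$ is one of $\emptyset$, $\{0\}$, $\{0,1\}$ and $\{0,2\}$. The corresponding values of $\sum_ic_i^2$ are $0$, $4$, $2$ and $10$. The sum of the five terms in the claim is therefore
\[
10\beta+\beta\sum_iw_i\delta_i-\sum_i\frac{u_i^2}{2}
\le10\beta+\sum_i\Big(\beta c_iu_i-\frac{u_i^2}{2}\Big)
\le10\beta+\frac{\beta^2}{2}\sum_ic_i^2\le10\beta+5\beta^2.\qedhere
\]
\end{proof}

\subsection{Combining the Bounds}

Let $\beta=3/106$, so that $3\beta<\tau$. We have $m_i=\min(m_i,1)+(m_i-1)_+$, and both summands lie in $[0,1]$. This gives
\[
\ell_im_i\le(\ell_i-2\beta)_++(\ell_i-3\beta)_++2\beta m_i+\beta(m_i-1)_+.
\]
Since $g(a_i,b_i,\ell_i)=\ell_im_i+\ell_i^2/2-u_i^2/2$, Claims~\ref{claim:light} and~\ref{claim:heavy} imply
\begin{align*}
\avg_i\,g(a_i,b_i,\ell_i)
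&\le\frac{(\tau-2\beta)^2+(\tau-3\beta)^2}{2\tau}+\frac{\tau^2}{6}+2\beta+\beta^2+o(1)\\
&=\tau+\frac{\tau^2}{6}-3\beta+53\beta^2+o(1)
=\tau+\frac{\tau^2}{6}-\frac{9}{212}+o(1).
\end{align*}
By~\eqref{eq:values} and~\eqref{eq:gain},
\[
\frac{\opt}{5\nu h^2}\ge1+\tau+\frac{\tau^2}{3}+\frac{9}{212}-o(1)=\frac{217}{192}+\frac{9}{212}-o(1).
\]
This proves Lemma~\ref{lem:opt}. \qed

\section{Finitely Many Rounds}

This section proves Theorem~\ref{thm:finite}. Note that $3\le k\le r-1\le k+1$.

\subsection{Complete Bipartite Graphs}

Let the $+$edges form $K_{m,m}$. A cluster with $a$ and $b$ vertices on the two sides has gain $(a+b-(a-b)^2)/2$. So the total gain is at most $m$, and $\opt\ge m^2-m$.

Every admissible set, including every triple, is contained in a set $\{p\}\cup T$ where $T$ lies on the side opposite to $p$ and $|T|\le k+1$. Let the vertices of $T$ draw balls without replacement from an urn with $(k+1)/2$ black and $(k+1)/2$ white balls. Those that draw black form one part with $p$, and the others are singletons.

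The restriction of this distribution to a subset does not depend on the choice of $p$ and $T$. Indeed, the draws are exchangeable. The only nontrivial subsets for which the side of $p$ is not determined are the $+$edges, whose endpoints are together with probability $1/2$ in either case. So we have a solution of $\SA_r^+$. Every $-$edge has $y_{uv}=\frac{k-1}{4k}$, and
\[
\LP=\frac{m^2}{2}+m(m-1)\frac{k-1}{4k}\le\frac{3k-1}{4k}\,m^2.
\]
Letting $m\to\infty$ gives the lower bound.

\subsection{Triangle-Free Graphs}

Let $\theta=\frac{k+1}{4k}$. Put $M_{pu}=(y_{pu}-\theta)_+$ for $+$edges and $M_{pu}=0$ otherwise. Define
\[
D_p=\sum_uM_{pu},\qquad Q_p=\sum_uM_{pu}^2,\qquad B_p=\sum_{v\in N^-(p)}y_{pv}.
\]

\begin{claim}
Some vertex $p$ satisfies $D_p\le B_p+1$.
\end{claim}

\begin{proof}
We may assume that $D_p>0$ for all $p$. Fix $p$ and draw $u_1,\dots,u_k$ independently, choosing $u$ with probability $\rho_u=M_{pu}/D_p$. Sample a partition of the admissible set $\{p,u_1,\dots,u_k\}$, and let $Z$ be the number of indices $j$ for which $u_j$ lies in the part of $p$. Since $Z$ is an integer and $k$ is odd,
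\[
\Big(Z-\frac{k-1}{2}\Big)\Big(Z-\frac{k+1}{2}\Big)=Z(Z-1)-(k-1)Z+\frac{k^2-1}{4}\ge0.
\]
This is a clique inequality of Padberg~\cite{Pad89}. Taking expectations and dividing by $k(k-1)$ gives
\[
\frac{Q_p}{D_p}=\sum_u\rho_uy_{pu}-\theta\le\sum_u\rho_u^2+\sum_{u\ne v}\rho_u\rho_vy_{uv},
\]
where the last sum is over ordered pairs and we used $y_{puv}\le y_{uv}$. Any two $+$neighbors of $p$ are joined by a $-$edge. Multiplying by $D_p^2$ and using $2M_{pu}M_{pv}\le M_{pu}^2+M_{pv}^2$, we get
\[
D_pQ_p\le Q_p+\sum_uM_{pu}^2B_u.
\]
Summing over $p$ yields $\sum_pQ_p(D_p-1-B_p)\le0$. The claim follows because every $Q_p$ is positive.
\end{proof}

For this vertex, $\lp(\{p\})\ge(1-\theta)|N^+(p)|-D_p+B_p\ge(1-\theta)\cost(\{p\})-1$. We make $p$ a singleton and repeat on the remaining vertices. This shows that $(1-\theta)\opt\le\LP+n$, and $1-\theta=\frac{3k-1}{4k}$. \qed

\section{A Semi-Correlated Rule with Ratio $7/4$}

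Finally, we prove Theorem~\ref{thm:upper}. Let $\kappa=6/7$. Choose the pivot $p$ uniformly. Let $S$ consist of the part of $p$ in a sample of $\mu_{N^+[p]}$, together with each $v\in N^-(p)$ independently with probability $\kappa y_{pv}$. This rule is semi-correlated.

Given the pivot, let $P_u=\Pr[u\in S]$ and $P_{uv}=\Pr[u,v\in S]$. The contribution of a pair $uv$ to the expectation of $7\lp(S)-4\cost(S)$ is
\[
\begin{cases}
(3-7y_{uv})(P_u+P_v)+(1+7y_{uv})P_{uv}&\text{for a $+$edge},\\
7y_{uv}(P_u+P_v)-(4+7y_{uv})P_{uv}&\text{for a $-$edge}.
\end{cases}
\]
For a set $T$ of two or three vertices, let $\sigma(T)$ be the sum of these contributions over all pivots $p$ and pairs $uv$ with $\{p,u,v\}=T$. We must show that $\sum_T\sigma(T)\ge0$.

The variance of $|S\cap N^+(p)|$ given the pivot $p$ is
\[
\sum_{u\in N^+(p)}y_{pu}x_{pu}+2\sum_{\{u,v\}\subseteq N^+(p),\ u\ne v}(y_{puv}-y_{pu}y_{pv}).
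\]
Sum this over $p$, and let $\chi(T)$ collect the terms whose vertex set is $T$. Then $\sum_T\chi(T)\ge0$, so it suffices to prove $\sigma(T)\ge\chi(T)$ for every $T$. For a triangle, $a,b,c$ denote the $y$-values of its edges, and $t$ is the probability that its three vertices lie in one part.

\paragraph{Pairs.} For a $+$edge, $\sigma=6x_{uv}\ge2x_{uv}y_{uv}=\chi$. For a $-$edge, $\sigma=2(7-4\kappa)y_{uv}\ge0=\chi$.

\paragraph{$+++$ triangles.} Let $s=a+b+c$. Then
\[
\sigma-\chi=6s-12(ab+bc+ca)+(7s-3)t\ge6s-4s^2+(7s-3)t.
\]
If $s\le1$, this is at least $5s-4s^2\ge0$, because $t\le s/3$. The three vertices lie in three different parts with probability $1-s+2t$, so $t\ge(s-1)/2$. For $s\ge1$, this gives the lower bound $(3-s)(1+s)/2\ge0$.

\paragraph{$---$ triangles.} Here $\chi=0$ and $\sigma=\kappa\big((14-4\kappa)(ab+bc+ca)-21\kappa abc\big)$. This is nonnegative because $ab+bc+ca\ge3abc$ and $42\ge33\kappa$.

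\paragraph{$+--$ triangles.} Let $a$ be the value of the $+$edge. Then $\chi=0$ and
\[
\sigma=\frac{18-17a}{7}(b+c)+\big(14\kappa(1-a)+(1+7a)\kappa^2\big)bc\ge0.
\]

\paragraph{$++-$ triangles.} Let $a\le b$ be the values of the $+$edges, and let $K=6(1-a)(1-b)+8ab$. Then
\[
\sigma-\chi=3(a+b)-12ab-6t+c\big(7(a+b-t)+\kappa K\big).
\]
The coefficient of $c$ is nonnegative and $c\ge t$, so we may set $c=t$. The result is concave in $t$, and $\max(0,a+b-1)\le t\le a$. It remains to check the endpoints.
\begin{itemize}
\item If $t=0$ and $a+b\le1$, the value is $3(a+b)-12ab\ge3(a+b)-3(a+b)^2\ge0$.
\item If $t=a+b-1\ge0$, the value is $3+4t-\frac{36}{7}t^2-12ab(1-t)$. Since $ab\le(1+t)^2/4$, it is at least $t\big(1-\frac{15}{7}t+3t^2\big)\ge0$.
\item If $t=a$, the value is affine in $b\in[a,1]$. The case $b=1$ is covered by the previous item. For $b=a$, the value is $a(36-107a+84a^2)/7$, which is nonnegative because $107^2<4\cdot36\cdot84$.
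\end{itemize}
This proves~\eqref{eq:guarantee} with $\alpha=7/4$. \qed

\end{document}
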